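# A Coding Theorem and a Memory Threshold for Stationary Latent Directed Information Trees with Observed Leaves

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which latent directed information trees can produce a given stationary law when alphabets are finite, the observed processes are the leaves, and memory is unbounded. For observed laws that are functions of a positive finite Markov chain, we prove a coding theorem. Up to closure, the hidden entropy rates that suffice are the per-letter entropies that suffice for exact static tree decompositions of long blocks. Any hidden alphabets whose logarithmic sizes strictly exceed these rates can be used. The characterization is multi-letter and allows kernels with zeros. For two leaves with a positive i.i.d. law it gives the exact common information rate, which can exceed Wyner's common information. We also find how fast kernels must forget for the tree to be identifiable. Take first-order $q$-ary models on a tree with at least four leaves and degrees at most three, and competitors with fewer than $q^2$ symbols per hidden node and forgetting rate $\omega_k$. The unrooted shape is identifiable for almost every model if and only if $\liminf_k\omega_k^{1/k}=0$.**

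## I. Introduction

A latent directed information tree (LDIT) explains the dependence among observed random processes by hidden processes that drive them along a tree. Etesami, Kiyavash and Coleman [1] introduced these models as a latent version of directed information graphs [2], and later treated polytrees [3]. Their aim was to recover the tree with no parametric form for the dynamics and no bound on the memory. Their discrepancy measure is the length of the initial segment of one process that is independent of another process. It therefore requires watching the system from the moment it starts.

Many systems can only be watched in steady state, and existing methods then rely on more structure. Static latent trees are identified through the ranks of matrices of probabilities or moments [4], [5]. Methods for latent networks of time series such as [6], [7] assume linear dynamics. These results do not say what a stationary law reveals when the hidden alphabets are bounded but the memory is not.

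The closest earlier work concerns common information. Wyner [8] found the rate of common randomness needed to simulate an i.i.d. pair approximately. Kumar, Li and El Gamal [9] defined the rate for exact simulation by variable-length block codes. Yu and Tan [10] proved that this rate can be strictly larger than Wyner's, and Yu [11] determined it for Gaussian pairs. Approximate simulation on a line network is studied in [12]. In these works each block is simulated from its own message. A stationary hidden process is not confined in this way, because every output may consult its whole past.

Our contributions are as follows. Throughout, alphabets are finite and the observed nodes are the leaves.

1. For functions of positive finite Markov chains, Theorem 4.2 characterizes the hidden entropy rates and alphabets that suffice on each tree, apart from boundary cases. Only entropy constraints remain, and the rank constraints disappear. The theorem does not impose the positivity assumed in [1]: its converse covers positive models, while its construction has zeros.
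2. As a consequence, the gap between exact and Wyner common information survives infinite memory (Corollary 4.3). For copy dynamics on large alphabets the criterion is explicit (Corollary 4.4), and on four leaves it has a sharp phase transition.
3. Theorem 5.2 locates the point at which rank constraints stop working. Generic first-order trees are identifiable against competitors with bounded hidden alphabets that forget faster than exponentially. At every exponential rate, a single sequence of fair bits, acting through positive kernels, reproduces an open set of these models exactly.

Our converse uses truncated random codes and a worst-case cross-entropy, both from [10], and the device from [9] of describing a small remainder in full. The new step is Lemma 3.5, which controls the worst case on any tree and for any memory. The constructions use Loynes's queueing formula [13], Boolean cumulants [14] and Kalikow's random look-back [15].

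Section II fixes notation. Section III defines the models and proves two lemmas. Section IV contains the coding theorem, and Section V the memory threshold.

## II. Notations

Let $T$ be a finite tree with node set $V$, directed away from its root $r$. The childless nodes, called leaves, form the observed set $O=\{1,\dots,m\}$, where $m\ge2$. The hidden set is $L=V\setminus O$. The parent of $v$ is $p(v)$, and any variable indexed by $p(r)$ is a constant.

Node $v$ carries a process $\mathbf Z_v=(Z_{v,t})_{t\in\mathbb Z}$ on a finite alphabet $\mathcal A_v$. We write $Z_v^n=(Z_{v,1},\dots,Z_{v,n})$. The observed process is $\mathbf X=\mathbf Z_O$, with alphabet $\mathcal A=\prod_{i\in O}\mathcal A_i$. Logarithms are to base two, and $h$ denotes entropy rate. For jointly stationary finite-alphabet processes, Pinsker's formula [16] states that

$$\lim_{n}\tfrac1n H(A^n\mid\mathbf B)=h(\mathbf A,\mathbf B)-h(\mathbf B).\tag{1}$$

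A family indexed by $V$ is *$T$-Markov* if it can be sampled by drawing the root and then drawing each node from a kernel applied to its parent. We use two elementary facts about finite-valued families.

**(T1)** A law proportional to a product of nonnegative functions, one for each edge, is $T$-Markov. In particular, the property survives conditioning on an intersection of events that each concern one edge or one node.

**(T2)** If a family is $T$-Markov given a label $C$, then adjoining $C$ to every hidden variable gives a $T$-Markov family. This holds because every parent is hidden.

## III. Stationary Generative Models & Finite-State Laws

*Definition 3.1:* A *stationary LDIT* on $T$ is a stationary process $\mathbf Z$ such that

1. the trajectories $(\mathbf Z_v)_{v\in V}$ are $T$-Markov;
2. for all $v$ and $t$, $Z_{v,\le t}$ is independent of $\mathbf Z_{p(v)}$ given $Z_{p(v),<t}$.

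It *generates* the law of $\mathbf X$.

This is the generative model of [1] on the whole time axis. Integrating out the futures from the leaves upward gives

$$\Pr(Z_t=z\mid Z_{<t})=\prod_{v}K_v(z_v\mid Z_{v,<t},Z_{p(v),<t}).\tag{2}$$

We call the $K_v$ the *kernels*. Definition 3.1 holds whenever the root is stationary and every other node is a time-invariant function of its parent's strict past and of private i.i.d. noise.

*Definition 3.2:* Let $\omega=(\omega_k)_{k\ge1}$ be positive and nonincreasing. An LDIT *forgets at rate $\omega$* if there are a constant $C$ and versions of its kernels that change by at most $C\omega_k$ when the past is altered outside its $k$ most recent times.

*Definition 3.3:* A law $P$ is *finite-state* if it is the law of $X_t=\varphi(Y_t)$, where $\mathbf Y$ is a stationary finite Markov chain with a strictly positive transition matrix $Q$, and $\varphi$ maps onto $\mathcal A$.

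This class contains the observed law of every network with positive first-order kernels, whatever its graph. Write $P_n$ for the law of $X^n$. Positivity of $Q$ gives a constant $c\geq0$ such that

$$P_{n+n'}(xx')\ge2^{-c}P_n(x)P_{n'}(x')>0.\tag{3}$$

The first lemma makes the blocks of $\mathbf X$ independent by revealing few of their letters. For a block $s$ with some letters erased, $[s]$ is the set of full blocks that agree with it. This set is a product over the leaves.

*Lemma 3.4:* Let $P$ be finite-state and $\varepsilon>0$. For all large $n$, the blocks $B_j=(X_{jn+1},\dots,X_{jn+n})$ have partly erased copies $S_j$ such that

1. $(S_j,B_j)_{j\in\mathbb Z}$ is stationary and mixing, and $H(S_j)\le\varepsilon n$;
2. given all the $S_j$, the blocks are independent and $B_j$ has law $P_n(\cdot\mid[S_j])$.

*Proof:* For $n>2k$, let $e$ consist of the first $k$ and last $k$ letters of $x\in\mathcal A^n$. The probability $\Pr(Y_0=y,Y_n=y'\mid X^n=x)$ is an average, over $Y_k$ and $Y_{n-k}$, of

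$$\Pr(Y_0=y\mid Y_k,x_1,\dots,x_k)\,\Pr(Y_n=y'\mid Y_{n-k},x_{n-k+1},\dots,x_n).$$

Conditioned on observations, $\mathbf Y$ is a Markov chain in either direction of time. Its transition probabilities out of any two states differ by at most a factor depending only on $Q$. By Doeblin's coupling, the dependence of the two displayed factors on $Y_k$ and $Y_{n-k}$ is exponentially small in $k$. Both factors are bounded below by a constant, unless $\varphi(y')\ne x_n$, in which case the product vanishes.

Thus the middle of $x$ changes the average by a factor that tends to one as $k\to\infty$. For any $\eta>0$ and large $k$, Bayes' rule gives

$$\Pr(X^n=x\mid Y_0,Y_n,e)\ge(1-\eta)P_n(x\mid e).\tag{4}$$

Given the boundary states $(Y_{jn})_j$, the blocks are independent. Erase the middle of each block independently, with probability equal to the right side of (4) divided by the left side. Given the boundary states and all $S_j$, the blocks remain independent, and an erased block has law $P_n(\cdot\mid e)$. These laws do not involve the boundary states, which proves the second claim.

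A block is kept whole with probability $\eta$, so $H(S_j)\le1+(2k+\eta n)\log|\mathcal A|$. Choose $\eta$ small and then $n$ large. Mixing is inherited from $\mathbf Y$. ∎

Given any joint law of $(U,X^n)$, we *attach* $U$ by drawing $U_j$ from the law of $U$ given $X^n=B_j$, independently for each $j$. The process $(S_j,B_j,U_j)$ is stationary and mixing. Given the $S_j$, the pairs $(U_j,B_j)$ are independent, and each has the law of $(U,X^n)$ conditioned on $X^n\in[S_j]$.

Now fix a stationary LDIT $\mathbf Z$ generating $P$. For a law $\kappa$ of blocks $M=(M_v)_{v\in V}$ with $M_v\in\mathcal A_v^n$, put

$$F_n(\kappa)=H_\kappa(M_L\mid M_O)-\mathbb E_\kappa\log P_n(M_O).$$

Let $\Phi_n$ be the maximum of $F_n(\kappa)$ over all $\kappa$ under which every pair $(M_v,M_{p(v)})$ has the law of $(Z_v^n,Z_{p(v)}^n)$. Such a $\kappa$ need not be $T$-Markov, and its observed marginal need not be $P_n$.

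*Lemma 3.5:* If $P$ is finite-state, then $\limsup_n\Phi_n/n\le h(\mathbf Z)$.

*Proof:* Let $\kappa_n$ attain $\Phi_n$, and let $\kappa_n^{(\ell)}$ be the average of its marginals on the windows of length $\ell$. By (3), $F+c$ is subadditive when a block is cut into pieces. Cut into windows of length $\ell$, average over the $\ell$ offsets, and use the concavity of $F_\ell$. This gives

$$\Phi_n\le\frac n\ell\left(F_\ell(\kappa_n^{(\ell)})+c\right)+O_\ell(1).$$

Pass to a subsequence that attains the upper limit and along which $\kappa_n^{(\ell)}$ converges for every $\ell$. The limits are the marginals $\nu_\ell$ of a stationary law $\nu$. On each edge, the pair of entire trajectories has the same law under $\nu$ as under the law $\mu$ of $\mathbf Z$. By continuity,

$$\limsup_n\Phi_n/n\le(F_\ell(\nu_\ell)+c)/\ell\qquad\text{for all }\ell.\tag{5}$$

Let $M=Z^\ell$. Data processing gives

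$$F_\ell(\nu_\ell)=H_\nu(M)+D(\nu_{M_O}\|P_\ell)\le H_\nu(M)+D(\nu_\ell\|\mu_\ell)=-\mathbb E_\nu\log\mu_\ell(M).\tag{6}$$

For $z$ with $\nu_\ell(z)>0$, let $\nu^z$ be the $T$-Markov law of entire trajectories that has the same edge marginals as $\nu(\cdot\mid M=z)$. It is concentrated on $\{M=z\}$, so

$$-\log\mu_\ell(z)\le D(\nu^z\|\mu)=\sum_vD\left(\nu^z_{\mathbf Z_v|\mathbf Z_{p(v)}}\,\middle\|\,\mu_{\mathbf Z_v|\mathbf Z_{p(v)}}\,\middle|\,\nu^z_{\mathbf Z_{p(v)}}\right).$$

The equality is the chain rule for two $T$-Markov laws. Average over $z$. Since $\mu$ and $\nu$ agree on every edge,

$$-\mathbb E_\nu\log\mu_\ell(M)\le\sum_vI_\nu(M;\mathbf Z_v\mid\mathbf Z_{p(v)}).\tag{7}$$

The term for $v$ equals $H_\nu(M\mid\mathbf Z_{p(v)})-H_\nu(M\mid\mathbf Z_v,\mathbf Z_{p(v)})$. By (1), after division by $\ell$ it tends to $h(\mathbf Z_v,\mathbf Z_{p(v)})-h(\mathbf Z_{p(v)})$, which is the same under $\nu$ and $\mu$. Under $\mu$ these differences sum to $h(\mathbf Z)$. To see this, add the nodes one at a time, parents first, and use (1) and the $T$-Markov property. Now combine (5)–(7) and let $\ell\to\infty$. ∎

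## IV. Tree-Decomposable Stationary Laws

The following region involves neither causality nor stationary hidden processes.

*Definition 4.1:* The *static region* $\mathcal R_T(P)$ consists of the vectors $(R_v)_{v\in L}$ with the following property. For every $\varepsilon>0$ there are arbitrarily large $n$ and finite-valued variables $(U_v)_{v\in L}$ such that $((U_v)_{v\in L},(X_i^n)_{i\in O})$ is $T$-Markov, $X^n$ has law $P_n$, and $H(U_v)\le n(R_v+\varepsilon)$ for all $v\in L$.

*Theorem 4.2:* Let $P$ be finite-state.

**(a)** If a stationary LDIT on $T$ generates $P$, then $(h(\mathbf Z_v))_{v\in L}\in\mathcal R_T(P)$.

**(b)** Let $R\in\mathcal R_T(P)$, and let $q_v$ be integers with $\log q_v>R_v$. For every $\varepsilon_0>0$, some stationary LDIT on $T$ generates $P$ with $|\mathcal A_v|=q_v$ and $h(\mathbf Z_v)\le R_v+\varepsilon_0$ for all $v\in L$.

*Proof of (a):* The blocks of an LDIT are $T$-Markov given the infinite past. We replace that past by an index of small rate, keeping the observed law exact.

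*Step 1: Setup.* Fix $\varepsilon\in(0,1/3)$. Choose $n$ so large that Lemma 3.4 applies and

$$\Phi_n\le n(h(\mathbf Z)+\varepsilon),\qquad H(Z_v^n)\le n(h(\mathbf Z_v)+\varepsilon).$$

Let $G=Z_{\le0}$ and $M=Z^n$. By (2),

$$\Pr(M=z\mid G)=\prod_vk_v(z_v\mid z_{p(v)},G),$$

where $k_v$ is a product of $n$ values of $K_v$. Put $a_v=-\mathbb E\log k_v$. Then $\sum_va_v=H(M\mid G)=nh(\mathbf Z)$.

Attach $(G,M_L)$ to the blocks, obtaining $(G_j,M_j)$ with $M_{O,j}=B_j$. Let $S$, $B$ and $\underline M$ denote the sequences over $1\le j\le N$. Call $\sigma=(S,G_1,\dots,G_N)$ the *seed*. Given $\sigma$, the $M_j$ are independent and

$$\Pr(M_j=z\mid\sigma)=\frac{\mathbf 1\{z_O\in[S_j]\}}{b(S_j,G_j)}\prod_vk_v(z_v\mid z_{p(v)},G_j),\tag{8}$$

where $b(s,g)=\Pr(M_O\in[s]\mid G=g)$. Since $\Pr(S_j=s\mid G_j)\le b(s,G_j)$, we have

$$-\mathbb E\log b(S_j,G_j)\le H(S_j)\le\varepsilon n.$$

Let $\mathcal E$ be the event that the following hold for all $v$:

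1. the empirical law of $(M_{v,j},M_{p(v),j})_{j\le N}$ is within $\delta$ of the law of $(M_v,M_{p(v)})$;
2. $-\sum_j\log k_v(M_{v,j}\mid M_{p(v),j},G_j)\ge N(a_v-\delta)$;
3. $-\sum_j\log b(S_j,G_j)\le2\varepsilon nN$.

By the ergodic theorem, $\Pr(\mathcal E)\to1$. By compactness and continuity, we can choose $\delta\le\varepsilon n/|V|$ so that every joint type $\kappa$ obeying the first condition has $F_n(\kappa)\le\Phi_n+\varepsilon n$ and $H_\kappa(M_v)\le H(Z_v^n)+\varepsilon n$.

*Step 2: A bound for every observed sequence.* Put $f(x,\sigma)=\Pr(B=x,\mathcal E\mid\sigma)$. By (8), each value of $\underline M$ that contributes to $f$ has conditional probability at most $2^{-nN(h(\mathbf Z)-3\varepsilon)}$. The number of values with observed part $x$ and joint type $\kappa$ is at most

$$2^{NH_\kappa(M_L|M_O)}=2^{NF_n(\kappa)}\prod_jP_n(x_j).$$

The number of types is polynomial in $N$. If $x$ agrees with $S$, then $\prod_jP_n(x_j)\le\Pr(B=x\mid S)$, and otherwise $f=0$. Hence, for large $N$,

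$$f(x,\sigma)\le2^{6\varepsilon nN}\Pr(B=x\mid S)\qquad\text{for every }x.\tag{9}$$

*Step 3: Sampling the seeds.* For each value $s$ of $S$, draw $J=\lceil2^{13\varepsilon nN}\rceil$ independent seeds $\sigma_l(s)$ from the law of $\sigma$ given $S=s$. By (9) and Hoeffding's inequality, the estimate

$$\Big|\frac1J\sum_lf(x,\sigma_l(s))-\Pr(B=x,\mathcal E\mid s)\Big|\le\varepsilon\Pr(B=x\mid s)\tag{10}$$

fails for a given $x$ with probability at most $2\exp(-2\varepsilon^22^{\varepsilon nN})$. There are only $|\mathcal A|^{nN}$ values of $x$. For large $N$ we can therefore fix seeds that satisfy (10) for all $s$ and $x$.

*Step 4: An exact decomposition.* Define

$$\Gamma(s,l,z)=\frac{\Pr(S=s)}{(1+\varepsilon)J}\Pr(\underline M=z,\mathcal E\mid\sigma_l(s)).$$

By (10), the marginal of $\Gamma$ on $(s,z_O)$ is at most the law of $(S,B)$ at every point. Its total mass is at least $(\Pr(\mathcal E)-\varepsilon)/(1+\varepsilon)\ge1-3\varepsilon$ for large $N$.

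With weight $\Gamma(s,l,z)$, use the label $C=(s,l)$ and give each node $v$ the value $z_v$. With the remaining weight of $(s,x)$, use a label $C=(s,x)$ of a second kind, give the leaves the value $x$, and leave the hidden nodes blank. The leaves now have law exactly $P_{nN}$.

Given a label of the first kind, the family is $T$-Markov by (8), (T1) and the form of $\mathcal E$. Given a label of the second kind, it is deterministic. Let $U_v$ be the label together with the value at $v$. By (T2), this is a decomposition as in Definition 4.1. Counting the sequences $z_v$ allowed by $\mathcal E$ gives

$$H(U_v)\le H(S)+1+\log J+nN(h(\mathbf Z_v)+2\varepsilon)+o(N)+3\varepsilon nN\log|\mathcal A|.$$

For large $N$ this is at most $nN(h(\mathbf Z_v)+(17+3\log|\mathcal A|)\varepsilon)$. As $\varepsilon$ was arbitrary, (a) follows. ∎

*Proof of (b):* Choose a small $\varepsilon>0$, an integer $u\ge2$ and $\beta<1$ such that

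$$\beta(1-1/u)\log q_v>R_v+4\varepsilon\qquad(v\in L).$$

Put $b=\lceil2\log|\mathcal A|\rceil+1$, and choose $0<\eta\le\varepsilon$ with $\beta+\eta b<1$.

*Step 1: Frames.* Take $U$ from Definition 4.1, with $n$ large enough for Lemma 3.4, and attach it. Group the blocks into *frames* of $N$ blocks, of length $\ell=nN$. By the ergodic theorem, for large $N$ there are a set of at most $2^{2\varepsilon\ell}$ values for the $S$-sequence of a frame, and sets of at most $2^{\ell(R_v+2\varepsilon)}$ values for its $U_v$-sequences, that contain all these sequences with probability at least $1-\eta$. Call the frame *regular* when they do.

The label $C_j$ of frame $j$ is its $S$-sequence if the frame is regular, and its whole observed content otherwise. For hidden $v$, let $W_{v,j}$ be the $U_v$-sequence if the frame is regular, and blank otherwise. For a leaf, let $W_{i,j}$ be its own content in the frame.

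Given all labels, the frames are independent. By (T1), each family $(W_{v,j})_{v\in V}$ is then $T$-Markov, with a law that depends only on $C_j$. So it suffices to give the root the process $(C_j,W_{r,j})_j$ and let every other node draw $W_{v,j}$ from $(C_j,W_{p(v),j})$ with private noise. It remains to deliver these data in time.

*Step 2: Packets.* A hidden node writes $C_j$, $W_{v,j}$ and one flag bit as a *packet* over $\{0,\dots,q_v-1\}$. A packet starts with $1^u0$, has a zero in every $u$th position after that, and ends in zero. Its first free symbol says whether the frame is regular. A run of $u$ ones therefore identifies the start of a packet.

For large $\ell$, all hidden nodes can use the same length $\tau_j$, namely $\lfloor\beta\ell\rfloor$ for a regular frame and $b\ell$ otherwise. The sequence $(\tau_j)$ is ergodic and has mean less than $\ell$. Hence the minimum

$$e_j=\min_{k\ge j}\Big(k\ell-\sum_{i=j+1}^k\tau_i\Big)$$

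is attained almost surely. It satisfies $e_j=\min(j\ell,\,e_{j+1}-\tau_{j+1})$. Set the flag of frame $j$ when $e_j=j\ell$. An index $k$ attaining the minimum is flagged. So flags have positive probability, and by ergodicity they occur infinitely often in the past.

*Step 3: Transmission.* The root emits packet $j$ during $(e_j-\tau_j,e_j]$ and emits zeros between packets. These intervals are disjoint. They depend on later frames, which is allowed because Definition 3.1 puts no condition on the root beyond stationarity.

Every other hidden node emits its packet $j$, with the same label and flag, exactly $b\ell$ steps after its parent. It has read the whole of its parent's packet by then.

Let $D$ be the depth of $T$. A leaf has read packet $j$ before time $j\ell+Db\ell$. It locates that time from the end of the latest flagged packet and the number of packets since. It emits $W_{i,j}$ during the following $\ell$ steps.

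The rules at all nodes other than the root are time-invariant and strictly causal. The law of the root is invariant under a shift by $\ell$. Shifting it by an independent uniform offset in $\{0,\dots,\ell-1\}$ gives a stationary LDIT that generates $P$.

Before this offset, the $\ell$-blocks of $\mathbf Z_v$ are a stationary function of $(C_j,W_{v,j})_j$. Therefore

$$h(\mathbf Z_v)\le H(C_0,W_{v,0})/\ell\le R_v+4\varepsilon+\eta\log|\mathcal A|+1/\ell.$$

This is at most $R_v+\varepsilon_0$ for small $\varepsilon$ and large $\ell$. ∎

For two leaves and an i.i.d. law, Definition 4.1 reduces to the multi-letter formula of [9].

*Corollary 4.3:* Let two processes be jointly i.i.d. with a strictly positive law. The infimum of the entropy rates of a hidden parent that generates them in a stationary LDIT is their exact common information rate.

*Example 1:* Take two fair bits that differ with probability $2a(1-a)$, where $0<a<1/2$. By [10], the infimum is

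$$-2H_2(a)-(1-2a)\log\frac{a^2+(1-a)^2}{2}-2a\log\big(a(1-a)\big),$$

where $H_2$ is binary entropy, and this is strictly larger than Wyner's common information. No amount of memory closes the gap.

The criterion becomes explicit for the *copy model* on a tree $T^*$. All alphabets have size $q$, and the root is i.i.d. uniform. At each time, every other node repeats its parent's previous symbol with probability $\theta\in(0,1)$, and otherwise draws a uniform symbol.

Keep each edge of $T^*$ independently with probability $\theta$, and let $\Pi$ be the resulting partition of the leaves into connected classes. For any tree $T$ on the same leaves, define the *load* $\Lambda_v$ of a hidden node as the expected number of classes of $\Pi$ that meet at least two components of $T-v$.

*Corollary 4.4:* Fix $T^*$, $\theta$ and $T$. For all large $q$, a stationary LDIT on $T$ with $q$-ary hidden processes can generate the observed law of the copy model if $\max_v\Lambda_v<1$, and cannot if $\max_v\Lambda_v>1$.

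*Proof:* Delaying a leaf preserves Definition 3.1, and a common shift does not change the observed law. We may therefore shift each leaf by its depth in $T^*$. The law becomes positive and i.i.d. in time: one draws $\Pi$ and gives its classes independent uniform symbols.

For a single letter, let $U_v$ consist of $\Pi$ and the symbols of the classes counted in $\Lambda_v$. Given $\Pi$, each symbol is carried by the subtree of $T$ that spans its class. By (T1) and (T2), the family is $T$-Markov. Independent copies show that $(\Lambda_v\log q+H(\Pi))_v$ lies in the static region.

Conversely, in any static decomposition let $N_1,\dots,N_d$ be the observed blocks in the components of $T-v$ that contain leaves. They are independent given $U_v$. The dual total correlation bound, used in this way in [17], gives

$$H(U_v)\ge H(X^n)-\sum_aH(N_a\mid U_v)\ge H(X^n)-\sum_aH\big(N_a\mid(N_{a'})_{a'\ne a}\big).$$

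Conditioning on the $n$ partitions lowers the first entropy, and lowers each subtracted entropy by at most $nH(\Pi)$. Hence

$$H(U_v)\ge n\big(\Lambda_v\log q-mH(\Pi)\big).\tag{11}$$

Both claims now follow from Theorem 4.2. ∎

*Example 2:* Let $T^*$ have two hidden nodes, one adjacent to leaves $1,2$ and the other to leaves $3,4$. The partition $\Pi$ has two classes of size two with probability $(1-\theta)\theta^4$. It has only singletons with probability $(1-\theta)(1-\theta^2)^2+\theta(1-\theta)^3(1+3\theta)$. The set $\{2,4\}$ is a class with probability $\theta^3(1-\theta)^2$. So in either of the two trees with a wrong pairing, both hidden nodes have load

$$1+(1-\theta)\left(-1-\theta+\theta^2+4\theta^3-2\theta^4\right).$$

The center of a star has a larger load. Every tree that lacks the true pairing has a node that divides the leaves in one of these ways.

The quartic is convex on $[0,1]$ and has one root there, $\theta^*\approx0.783$. For $\theta>\theta^*$ and large $q$, (11) forces every $q$-ary explanation to have the true pairing, whatever its memory. For $\theta<\theta^*$ and large $q$, all three pairings generate the same observed law.

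## V. Memory Threshold for Recovery of Latent Trees

The kernels built in Theorem 4.2 have zeros and need not forget. One might hope that positivity and exponential forgetting restore identifiability. They do not, however fast the exponential rate is.

*Theorem 5.1:* Let $\varphi$ map a finite set onto $\mathcal A$. Let $\pi_0$ be a positive law on that set under which the $m$ coordinates of $\varphi$ are independent, and let $0<\lambda\le1/3$. If the rows of $Q$ are close enough to $\pi_0$, then the finite-state law given by $Q$ and $\varphi$ is generated by a stationary LDIT on the star. Its only hidden process consists of i.i.d. fair bits, its kernels are bounded away from zero, and it forgets at rate $\lambda^k$.

*Proof:* We expand the observed law into small terms, and let rare words in the hidden sequence produce these terms one by one.

*Step 1: Expansion.* Let $\rho=\prod_i\rho_i$ be the law of $\varphi$ under $\pi_0$. Let the row vector $\pi$ be stationary for $Q$, and put $E=Q-\mathbf 1\pi$. Let $D_x$ be diagonal with entries $\mathbf 1\{\varphi(y)=x\}/\rho(x)$. The density of $P_n$ with respect to $\rho^{\otimes n}$ is $\pi D_{x_1}Q\cdots QD_{x_n}\mathbf 1$.

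Substituting $Q=\mathbf 1\pi+E$ turns this into a sum, over families of disjoint intervals $I\subseteq[1,n]$, of $\prod_I\beta(x_I)$. Here

$$\beta(x_1)=\pi D_{x_1}\mathbf 1-1,\qquad\beta(x_1,\dots,x_l)=\pi D_{x_1}E\cdots ED_{x_l}\mathbf 1\quad(l\ge2).$$

Since $\pi E=0$ and $E\mathbf 1=0$, each $\beta$ has $\rho$-mean zero in its first argument and in its last.

For each leaf choose a basis $(f_{i,a})_a$ of the functions on $\mathcal A_i$. Take $f_{i,0}=1$, and let the others have $\rho_i$-mean zero and modulus at most one. Expand $\beta$ in the product basis. Its terms are indexed by words $\alpha_1\cdots\alpha_l$, where each letter is an $m$-tuple of basis indices, and $\alpha_1$ and $\alpha_l$ are nonzero.

For $l\ge2$ the coefficients have modulus at most $C^l\|E\|^{l-1}$, and for $l=1$ they tend to zero as the rows of $Q$ approach $\pi_0$. So they are at most $\eta^l$ in modulus, with $\eta$ as small as we wish.

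A *configuration* $\gamma$ is a finite family of disjoint intervals, each carrying such a word. Its *events* are the times covered. Let $w(\gamma)$ be the product of its coefficients, and let $F_{\gamma,i}$ be the product of its basis functions at leaf $i$. Then

$$\frac{P_n(x)}{\rho^{\otimes n}(x)}=\sum_{\gamma\text{ in }[1,n]}w(\gamma)\prod_iF_{\gamma,i}(x_i).\tag{12}$$

*Step 2: Clusters.* Let $b\ge2$ be an integer, to be chosen from the alphabets alone. A configuration with events $t_1<\dots<t_j$ is a *cluster* if its *start* $s=t_j-bj$ satisfies $t_l>s+bl$ for all $l<j$. Its *span* is $(s,t_j]$.

Every configuration splits uniquely into clusters with disjoint spans. Indeed, let $t$ be its last event, and let $j\ge1$ be least such that $(t-bj,t]$ contains at most $j$ events. This interval contains exactly $j$ events, and they form the only possible last cluster. Remove them and repeat. No interval of the configuration is cut, because the first event of a cluster is at least $s+2$.

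*Step 3: Code words.* Call leaf $i$ *active* in a cluster if some letter has a nonzero $i$th coordinate, and let $t(i)$ be the last event with such a letter. The smallest $i$ with $t(i)=t_j$ is the *closing* leaf.

The payload of a cluster consists of $m$ free bits, read as signs $\xi_1,\dots,\xi_m\in\{\pm1\}$, followed by one record for each event. Record $l$ gives the gap $g=t_l-t_{l-1}$, with $t_0=s$, in a prefix-free code of at most $2\log g+1$ bits. A fixed-length field then gives the letter, the set $\{i:t(i)=t_l\}$, whether $t_l$ ends its interval, and whether $l=j$. A record has at most $g/4+c_0$ bits, where $c_0$ depends only on the alphabets.

The *code word* begins with $110$. It continues with the payload bits, each followed by $0$, and is padded with zeros to length $bj$. We place it at the times $s,\dots,t_j-1$. Take $b\ge2(3+2m+2c_0)$. Since $t_l-s\ge bl$, the prefix through record $l$ has length at most

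$$3+2m+(t_l-s)/2+2c_0l\le t_l-s.$$

This prefix therefore ends before time $t_l$.

All these words and prefixes end in $0$ and contain $11$ only at their start. Thus two of them that occur in one sequence at different starts cannot overlap.

*Step 4: Kernels.* Let $\mathbf W$ be the hidden sequence of fair bits. A word or prefix *appears* if $\mathbf W$ matches it at its assigned times outside the sign positions. The signs are then read from $\mathbf W$.

To every active leaf $i$ of a cluster $\gamma$, other than the closing leaf, assign at time $t(i)$ the *opening term*

$$\lambda^{t(i)-s}\,\xi_i\,F_{\gamma,i}\cdot\mathbf 1\{\text{the prefix through the record of }t(i)\text{ appears}\}.$$

This term is determined by $i$, $s$ and the prefix. It is counted once, even when many clusters share it. To the closing leaf $i^*$, assign at time $t_j$ the *closing term*

$$w(\gamma)\,2^{bj-m}\Big(\prod_{i\ne i^*\text{ active}}\lambda^{s-t(i)}\xi_i\Big)F_{\gamma,i^*}\cdot\mathbf 1\{\text{the whole word appears}\}.$$

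Choose $\eta\le(\lambda^m/2)^b$. Then every term with start $s$ and time $t$ has modulus at most $\lambda^{t-s}$. It depends only on $W_s,\dots,W_{t-1}$ and on the leaf's own symbols in $(s,t]$. It has $\rho_i$-mean zero in the symbol at time $t$. Records are parsed uniquely, so for given $\mathbf W$, $i$ and $s$, at most one term has a nonzero indicator.

Let $\psi_{i,t}^{(k)}$ be the sum of the terms of leaf $i$ with time $t$ and start $t-k$. Define

$$K_i(x_{i,t}\mid x_{i,<t},W_{<t})=\rho_i(x_{i,t})\Big(1+\sum_{k\ge1}\psi^{(k)}_{i,t}\Big).$$

Since $\sum_{k\geq1}\lambda^k\le1/2$, this is a probability kernel bounded below by $\rho_i/2$. It forgets at rate $\lambda^k$.

To run it, choose a look-back independently for each $i$ and $t$. With probability $\lambda^k$, use the kernel $\rho_i(1+\lambda^{-k}\psi_{i,t}^{(k)})$, which reads $k$ earlier times. With the remaining probability use $\rho_i$. The times needed to determine a symbol are dominated by a branching process with mean offspring $\sum_kk\lambda^k\le3/4$, so they are almost surely finite in number. This defines a stationary LDIT.

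*Step 5: The observed law.* Delete all terms with start below $-N$. By the construction just given, the probability that this changes $X^n$ tends to zero as $N\to\infty$. After the deletion, the density of the observed symbols on $[-N,n]$ with respect to the product of the $\rho$'s is

$$\mathbb E_{\mathbf W}\prod_{i,t}\Big(1+\sum_{k\le t+N}\psi^{(k)}_{i,t}\Big).$$

Expand this product, and group the chosen terms by their starts. If the words or prefixes of two groups overlap, their indicators have product zero. Otherwise the groups depend on disjoint bits of $\mathbf W$, and the expectation factors.

In a group with compatible indicators, each leaf occurs at most once. Averaging the signs gives zero unless the group consists of the closing term of a cluster $\gamma$ and all its opening terms. In that case the word appears with probability $2^{m-bj}$, so the group has expectation $w(\gamma)\prod_iF_{\gamma,i}$.

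Code words are disjoint exactly when the spans are disjoint, and then no pair $(i,t)$ is used twice. By Step 2, the density is the sum of $w(\gamma)\prod_iF_{\gamma,i}$ over the configurations whose clusters have spans in $(-N,n]$.

Integrate out the times $t\le0$. This removes every configuration whose first event is at most zero, because its first letter is nonzero. For $N\ge bn$, what remains is exactly (12). ∎

We now show that exponential forgetting is the exact boundary. Fix a tree $T^*$ and $q\ge2$. Let $\Theta$ be the open polytope of positive first-order kernels $K_v(\cdot\mid z_{v,t-1},z_{p(v),t-1})$ on $T^*$, with all alphabets of size $q$. Each $\zeta\in\Theta$ defines a stationary LDIT, since each kernel can be sampled so as to ignore the past with a fixed positive probability. Denote its observed law by $P_\zeta$.

For four distinct leaves, a tree *displays* the quartet $ab|cd$ if the path from $a$ to $b$ and the path from $c$ to $d$ share no node. Its *shape* is the unrooted subtree spanned by its leaves, with nodes of degree two suppressed. The displayed quartets determine the shape [18].

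*Theorem 5.2:* Let $\omega$ be positive and nonincreasing.

**(a)** Suppose $\liminf_k\omega_k^{1/k}=0$. Then the following holds for almost every $\zeta\in\Theta$. If a stationary LDIT generates $P_\zeta$, forgets at rate $\omega$, and has fewer than $q^2$ symbols at each hidden node, then its tree displays every quartet that $T^*$ displays. If $T^*$ has degrees at most three, the two trees have the same shape.

**(b)** Suppose $\liminf_k\omega_k^{1/k}>0$. Then for all $\zeta$ in a nonempty open subset of $\Theta$, the law $P_\zeta$ is generated by a star with a binary hidden process and positive kernels that forgets at rate $\omega$.

*Proof:* In case (b), $\omega_k\ge\lambda^k$ for all $k$ and some $\lambda\in(0,1/3]$. Apply Theorem 5.1 with $\mathbf Y=\mathbf Z$, near the uniform kernels.

For (a), choose $k_l\to\infty$ with $\omega_{k_l}^{1/k_l}\to0$. Let $n_l/k_l$ tend to infinity so slowly that

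$$k_l=o(n_l),\qquad\omega_{k_l}^{1/n_l}\to0.\tag{13}$$

*Step 1: The true law has many large singular values.* Fix a quartet $ab|cd$ of $T^*$. Read each leaf $i$ at the times $d_i+1,\dots,d_i+n$, where $d_i$ is its depth. Let $A_n(\zeta)$ be the $q^{2n}\times q^{2n}$ matrix of joint probabilities whose rows are the readings of $(a,c)$ and whose columns are those of $(b,d)$.

Some edge $(p(w),w)$ separates $\{a,b\}$ from $\{c,d\}$. Let $\zeta_0$ be the boundary point of $\Theta$ at which $r$ and $w$ are i.i.d. uniform and every other node copies its parent. Then $A_n(\zeta_0)=q^{-2n}I$.

By the Markov chain tree theorem, the stationary distribution is a vector of polynomials in $\zeta$ divided by their sum $\Delta$. The sum is positive wherever the stationary distribution is unique, which includes $\Theta$ and $\zeta_0$. Rescale so that $\Delta\le1$ on $\Theta$. For a constant $C$, the polynomial $f_n=\det(\Delta A_n)$ has degree at most $Cnq^{2n}$, and

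$$\sup_\Theta|f_n|\ge|f_n(\zeta_0)|\ge2^{-Cnq^{2n}}.$$

The Remez inequality of Brudnyi and Ganzburg [19] states that, for a polynomial $f$ of degree at most $D$ on a convex body $\Theta\subset\mathbb R^{d_0}$ and a subset $E$ of positive measure,

$$\sup_\Theta|f|\le\left(\frac{4d_0\operatorname{vol}\Theta}{\operatorname{vol}E}\right)^D\sup_E|f|.$$

Hence the set where $|f_n|\le s^{nq^{2n}}$ has volume at most $8d_0s^{1/C}\operatorname{vol}\Theta$, for every $n$. Apply Fatou's lemma along $(n_l)$ and let $s\to0$. For almost every $\zeta$, there is $s\in(0,1)$ such that $|\det A_n|>s^{nq^{2n}}$ for infinitely many $n=n_l$.

The singular values of $A_n$ are at most one. For these $n$, at least half of them are therefore at least $s^{2n}$. Fix a $\zeta$ with this property for all the finitely many ordered quartets of $T^*$.

*Step 2: A wrong tree has few.* Suppose that an LDIT as in (a) has a tree that does not display $ab|cd$. The two paths meet at a hidden node $v$. After exchanging $c$ and $d$ if necessary, $v$ separates $\{a,c\}$ from $\{b,d\}$.

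Let $n'=n+\max_id_i$. Keep the values of this LDIT at the $k$ times up to zero, and replace the earlier past by a fixed sequence. Generate the times $1,\dots,n'$ from the kernels. By stepwise coupling, this changes their law by $O(n\omega_k)$ in total variation. So it changes $A_n$ by $O(n\omega_k)$ in operator norm.

In the modified law, the row and column readings are independent given the $k$ retained steps and $Z_v^{n'}$, by (T1). The modified matrix therefore has rank at most $C_1^k(q^2-1)^{n'}$, where $C_1$ is the size of the joint alphabet of the LDIT.

Take $(k,n)=(k_l,n_l)$. By (13), for all large $l$ this rank is less than $q^{2n}/2$, and the error is less than $s^{2n}$. More than half of the singular values of $A_n$ are then less than $s^{2n}$, contrary to Step 1.

Finally, if $T^*$ has degrees at most three, it displays a quartet on every four leaves. No tree displays two quartets on the same four leaves, so the shapes agree. ∎

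## VI. Conclusion and Future Work

What a stationary law reveals about a latent tree with observed leaves depends on the memory allowed to the competing explanations. When they forget faster than exponentially and have fewer than $q^2$ symbols per hidden node, rank arguments recover the quartets of almost every first-order $q$-ary model. At any exponential rate, one binary hidden process explains all sufficiently weakly coupled models. With unrestricted memory, the trees that explain a finite-state law are determined, apart from boundary cases, by the static entropy region.

Several questions remain open. Theorem 4.2 does not decide the boundary case $\log q_v=R_v$, and we have evaluated its region only in special cases. The exact region for positive, exponentially forgetting kernels is not determined here. Observed internal nodes call for a different construction, since an observed node cannot send its future values ahead of time. All results concern the observed law, and finite-sample questions are not addressed.
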